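# Noisy Adaptive Group Testing of Clustered Outbreaks: A Sharp Threshold on Regular Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled testing can be cheaper when infections cluster along a known contact network. Ahn, Chen and Özgür proved this for a model in which random seeds infect their neighbors, and showed that the gain survives test noise in small outbreaks. We determine how large the gain can be under symmetric noise.

Consider any $d$-regular network on $n$ people with $s$ seeds on average, each infecting $r$ neighbors on average. Assume that $s,r\to\infty$, that $\mu=sr=o(n)$, and that $r/d$ is bounded away from one. We prove that the optimal number of adaptive tests for recovery with vanishing error probability is asymptotically
$$
\inf_{0<a<1}\max\left\{\frac{s\ln n+\mu\ln(N/\mu)}{I(a)},\ \frac{\mu\ln N}{aD}\right\},\qquad N=\min\{n,sd\}.
$$
Here $I(a)$ and $D$ are the mutual information and the divergence of the test channel. A polynomial-time algorithm attains the threshold, which depends on the network only through its size and degree. The result also covers the stochastic block infection model with weak transmission between communities.

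When $N=n^{\Omega(1)}$, knowing the network therefore saves at most a constant factor. We also exhibit regimes where identifying the infected communities first costs at least 50% more than the optimum, and where pooling unrelated infections lowers the leading constant.

## I. Introduction

A group test mixes the samples of several people and reports whether any of them is infected. When infections are rare, well-chosen pools identify them with far fewer tests than there are people [2]. Most of the theory treats the population as unstructured. A contagious disease, however, produces clusters, and a tester who knows the contact network can look for a whole cluster at once.

Ahn, Chen and Özgür [1] studied a model in which random seeds infect their neighbors. For communities of size $k$ with transmission probability $q$, they proposed finding the infected communities first and their infected members second. In suitable regimes this improves the bound for binary splitting by a factor of order $\min\{kq,\log n/\log k\}$. They obtained the same gain with noisy tests, under conditions that limit the expected number of infections to $k^{O(1)}$. They left general graphs open.

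In this paper, we ask how far their noisy results can be improved. We work with sparse outbreaks in which the number of seeds and the number of infections per seed both grow, and $q$ stays away from one. Section III gives the precise assumptions. Under them, we show the following.

1. **A sharp threshold holds on every regular network** (Theorems 2 and 3). The tests must convey the entropy of the outbreak, and enough of them must be positive to confirm each infected person separately. These two requirements determine the leading constant. Cliques, lattices and expanders of the same size and degree have the same threshold.
2. **Noise limits the gain** (Corollary 1). With $s$ seeds and $sk\le n$, the best factor has order $\min\{kq,\log n/\log(sk)\}$. It is bounded when $s=n^{\Omega(1)}$.
3. **Finding communities first is suboptimal** (Theorem 4). In an explicit regime, every algorithm of this kind needs at least $3/2$ times the optimal number of tests. Our algorithm learns which positions in a community are infected before it learns which community it is testing.
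4. **Costs are not additive** (Theorem 5). In another regime, adding scattered infections raises the threshold by less than their information content divided by the channel capacity.

*Related Works.* For $\mu=o(n)$ infections in an unstructured population, Scarlett [3] and Teo and Scarlett [4] give algorithms using about $\mu\ln(n/\mu)/C+\mu\ln\mu/D$ tests, where $C$ is the capacity. Scarlett also proves an $\Omega(\mu\ln\mu)$ lower bound by deleting one infected person at a time. These bounds leave constant-factor gaps, so we cannot use them as black boxes. Hintze et al. [5] obtain the sharp threshold $\mu\ln n/D$ for independent infections of constant prevalence. Our converse extends the deletion argument of [3], [5] to arbitrary priors.

Community-aware testing was studied by Nikolopoulos et al. [6]. Nikpey et al. [7] treat general correlated priors and give upper bounds with and without noise. Non-adaptive testing with graph-based priors appears in [8], [9]. We know of no earlier sharp threshold for noisy adaptive testing in the model of [1].

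Our algorithm borrows several tools: isolating infections in bins and coding within each bin [10], repairing an approximate answer [3], noisy binary search [11], Littlestone's Winnow rule [12], and successive decoding for multiple access channels [13].

*Notation.* Logarithms are natural, $\mathsf h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. The closed neighborhood of a vertex $v$ is $\Gamma[v]$, and $\Gamma[A]=\bigcup_{v\in A}\Gamma[v]$. We write "whp" for "with probability tending to one." Implicit constants may depend on any parameter declared fixed.

*Paper Organization.* Section II gives a lower bound for arbitrary priors, and Section III defines the infection model. Section IV describes the algorithms. Section V establishes the threshold, and Section VI studies two regimes of the block model. Section VII concludes. Proofs not given in the text are in the Appendix.

## II. Background and Preliminary Results

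### A. The Noisy Group Testing Problem

Let $X\subseteq[n]$ be the infected set. The noiseless result of a test is $1$ if its pool meets $X$, and $0$ otherwise. Each result is flipped independently with a fixed probability $\rho\in(0,\frac12)$. An adaptive, possibly randomized algorithm performs $T$ tests and outputs $\hat X$. Its error probability is $P_e=\mathbb P(\hat X\ne X)$.

We call $t_n$ *the threshold* if both of the following hold.

- Every algorithm with $P_e\to0$ has $\mathbb E[T]\ge(1-o(1))t_n$.
- For every fixed $\eta>0$, some algorithm with $P_e\to0$ never uses more than $(1+\eta)t_n$ tests.

Let $P_a$ be the law of the outcome when the noiseless result is Bernoulli$(a)$. Define
$$
I(a)=\mathsf h\big(\rho+a(1-2\rho)\big)-\mathsf h(\rho),\qquad C=I(\tfrac12),\qquad D=\mathrm{KL}(P_1\|P_0)=(1-2\rho)\ln\frac{1-\rho}{\rho},
$$
and, for $x,y\ge0$,
$$
\Psi(x,y)=\inf_{0<a<1}\max\left\{\frac{x}{I(a)},\frac{y}{aD}\right\}.
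$$
This is the gauge of the set $\bigcup_{a\in[0,1]}[0,I(a)]\times[0,aD]$, which is convex because $I$ is concave. Hence $\Psi$ is monotone, homogeneous, subadditive and Lipschitz. Since $I$ has its unique maximum at $\frac12$,
$$
\max\left\{\frac xC,\frac yD\right\}\le\Psi(x,y)\le\max\left\{\frac xC,\frac{2y}D\right\},
\qquad \Psi(x,y)=\frac xC\iff y\le\frac{D}{2C}\,x. \tag{1}
$$

### B. Information-Theoretic Lower Bounds

The following inequalities hold for every prior. They are proved in Appendix A.

**Theorem 1 (General Lower Bound).** *Let $X$ have distribution $P$, and consider an algorithm with $\mathbb E[T]<\infty$. Let $T_+$ count the tests whose pools meet $X$, and put $a=\mathbb E[T_+]/\mathbb E[T]$, with $0/0=0$. For every $M>0$,*
$$
\mathbb E[T]\,I(a)\ \ge\ \mathbb E\Big[\mathbf 1_{\{\hat X=X\}}\ln\frac1{P(X)}\Big]-1, \tag{2}
$$
$$
\mathbb E[T_+]\,D\ \ge\ \mathbb E\Big[\mathbf 1_{\{\hat X=X\}}\sum_{i\in X}\ln\Big(1+M\,\frac{P(X\setminus\{i\})}{P(X)}\Big)\Big]-MP_e. \tag{3}
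$$
*Inequality (3) remains true if $T_+$ counts only the pools that meet $X$ in a single individual $i$ with $P(X\setminus\{i\})>0$.*

**Remark 1.** Theorem 1 of [1] asserts that $\mathbb E[T]\ge H(X)/C$ whenever the entropy $H(X)$ tends to infinity and $P_e\to0$. This is false without a further assumption. If people are infected independently with probability $1/(n\sqrt{\ln n})$, then $H(X)\ge\sqrt{\ln n}$, yet the output $\emptyset$ is correct whp with no tests. The failing step bounds the entropy conditioned on an error event by $H(X)$. Inequality (2) is a valid replacement.

## III. Infection Model

### A. Regular Networks

The tester knows the parameters below and a graph $G$ on $[n]$ whose degrees all lie between $(1-o(1))d$ and $d$. The outbreak has two stages.

1. Each individual joins the seed set $S$ independently with probability $p$.
2. Each seed infects each neighbor with probability $q$, and each other individual with probability $q'$, all independently.

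The set $X$ consists of the seeds and everyone they infect. Let $X^{\rm far}$ be the set of individuals infected by a non-neighbor.

With $q'=0$, this is the graph-based model of [1]. When $G$ is a disjoint union of $k$-cliques, so that $d=k-1$, it is their stochastic block infection model $\mathsf{SBIM}(n,k,p,q,q')$.

### B. Parameter Regime

Write
$$
s=np,\qquad r=dq,\qquad \mu=sr,\qquad N=\min\{n,sd\},\qquad L=\ln N .
$$
Thus $N$ measures the number of people exposed to a seed. From now on we assume
$$
s\to\infty,\qquad r\to\infty,\qquad \mu=o(n),\qquad \limsup q<1,\qquad nq'=o(r). \tag{A}
$$
For the matching upper bound we also assume
$$
nq'=o\big(1+rL/\ln n\big). \tag{B}
$$
Condition (B) is automatic if $q'=0$, and it follows from (A) if $N=n^{\Omega(1)}$.

The threshold will be expressed through
$$
H_n=s\ln n+\mu\ln(N/\mu),\qquad V_n=\mu L,\qquad \Lambda=s\ln n+\mu L .
$$
Note that $\mu/N=\max\{pr,q\}\le1$. By (1), $\Psi(H_n,V_n)=\Theta(\Lambda)$, so terms of size $o(\Lambda)$ are negligible. Since $\mathbb E|X^{\rm far}|\le snq'$, condition (B) gives $\mathbb E|X^{\rm far}|\ln n=o(\Lambda)$.

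Given $S$, the individuals $i\notin S$ are infected independently, with probabilities that we denote by $\lambda_i$. The next lemma is proved in Appendix B.

**Lemma 1.** *Under (A), whp $|S|=(1+o(1))s$ and $|X|=(1+o(1))\mu$, and at least $(1-o(1))\mu$ individuals $i\in X\setminus S$ satisfy*
$$
\frac{\lambda_i}{1-\lambda_i}\le\frac\mu N\,e^{2\sqrt L}. \tag{4}
$$

## IV. Algorithms

### A. Noisy Binary Splitting

**Lemma 2 (Feige et al. [11]).** *For $0<\varepsilon<\frac12$, an unknown element of $[M+1]$ can be found efficiently, with error probability at most $\varepsilon$, from $O(\ln(M/\varepsilon))$ adaptive comparisons that are independently wrong with probability $\rho$.*

Given sets $A_1,\dots,A_M$, a test on $A_1\cup\dots\cup A_j$ compares $j$ with the index of the first set meeting $X$. Lemma 2 therefore finds that set or reports that none exists. We call this procedure, with $\varepsilon=N^{-2}$, a *search*. It costs $O(\ln M+L)$ tests, and repeated searches list the infected sets in order. In particular, $O(\mu\ln n)$ tests recover $X$ whp without using $G$.

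If no search errs, our algorithms make $O(\mu)=O(N)$ searches whp. By a union bound, we may analyze them as though every search were exact.

### B. Members-First Algorithm

A *grid* is an array of distinct individuals with $B$ rows and $K$ columns, possibly with empty cells, in which exactly one row contains infected individuals. We call that row the *true row*. For example, the rows may be communities of which only one is infected. A pool made of whole columns then probes the true row without our knowing which row it is.

Section VI will need a slightly more general channel. Certain tests, called *coded tests*, are *masked* independently with probability $b$. Masking forces the noiseless result to be $1$, and the masks are revealed only before Step 4 below. For the main threshold, $b=0$.

Fix $a,\eta\in(0,1)$ and $b\in[0,1)$. Put $Q_0=P_b$, $Q_1=P_1$ and $Q_a=(1-a)Q_0+aQ_1$. Let $J>0$ be the mutual information of the channel $(Q_0,Q_1)$ with Bernoulli$(a)$ input, so that $J=I(a)$ when $b=0$. If an object has inclusion bits $u_\tau$ in tests with outcomes $Y_\tau$, its *score* is
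$$
\sum_\tau\ln\frac{Q_{u_\tau}(Y_\tau)}{Q_a(Y_\tau)}.
$$
Given an integer estimate $\ell$ of the number of infected cells, set
$$
t_0=\left\lceil(1+3\eta)\max\left\{\frac{\ln B+\ell\ln(K/\ell)}{\ell J},\ \frac{L}{a(1-b)D}\right\}\right\rceil,
$$
$$
t_1=\left\lceil\frac{(1+\eta)\ln(2K/\ell)}J+\sqrt L\right\rceil,\qquad t_2=t_0-t_1 .
$$

> **Members-First Algorithm**
>
> 1. Assign the columns independently and uniformly to $\lceil\ell L^{1/4}\rceil$ bins. Test each bin $\lceil\sqrt L\rceil$ times. Keep $\ell$ bins, giving preference to those with a positive majority.
> 2. For each kept bin, perform $t_1$ coded tests, each including every column of the bin independently with probability $a$. A column of highest score becomes the bin's *candidate*.
> 3. For each candidate, perform $t_2$ coded tests, each including every cell of that column independently with probability $a$. Guess a row of highest score over all these tests.
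> 4. Use one search to check that no cell outside the guessed row is infected. If the check fails, search for the true row. Then find all infected non-candidate columns by searches.
> 5. For each candidate, sum $\ln(P_1(Y_\tau)/P_0(Y_\tau))$ over the unmasked coded tests that included its cell in the true row. Accept that cell as infected if the sum is at least $(1+\eta)L$ and its bin has no other infected column. Otherwise settle it by a search.

An empty bin has no candidate, and its coded tests use empty pools. Each test in Step 3 serves two purposes: it helps locate the row, and it helps confirm one member of that row.

Let $U_\tau$ indicate that coded test $\tau$ includes an infected cell. Let $\hat U_\tau$ indicate that it includes the cell of its bin's candidate in the guessed row. The following guarantee is proved in Appendix C.

**Lemma 3.** *Suppose that $\ell\to\infty$, that $\ell\le K\le N^2$, and that the grid has $\ell'$ infected cells.*

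*(a) The output is wrong with probability at most $KN^{-1-\eta}$.*

*(b) There are $\ell t_0$ coded tests, $O(\ell+\ell')$ searches, and $O(\ln B+(\ell+\ell')L)$ uncoded tests.*

*(c) If $\ell'=(1+o(1))\ell$, the expected number of uncoded tests is $o(\ln B+\ell L)$. Moreover, whp a fraction $1-a+o(1)$ of the coded tests have $U_\tau=0$, and a fraction $o(1)$ have $\hat U_\tau\ne U_\tau$.*

### C. Network Algorithm

A general graph has no given partition into communities. We build the rows from a small sample of infected individuals, using Winnow [12]. The proof of the next lemma is in Appendix D.

**Lemma 4.** *Let $\emptyset\ne A\subseteq[n]$, $R>1$ and $m\ge1$. There is a polynomial-time rule that extends any sequence of at most $m$ individuals, by adding members of $\Gamma[A]$, to a shortlist $F$ with $|F|\le m+(d+1)(1+mR)$. If the sequence is a uniformly random ordered sample of $m$ distinct members of a set $W$, then for every $A'\subseteq A$,*
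$$
\mathbb E\big|(W\cap\Gamma[A'])\setminus F\big|\le\frac{|W|\,|A'|}{m}\left\lceil\frac{\ln|A|}{\ln R}\right\rceil .
$$

Put $\omega=\min\{r,L\}^{1/10}$ and $R=e^{L/\omega}$. Then $\omega\to\infty$ and $R=N^{o(1)}$.

> **Network Algorithm, Large Outbreaks** ($\ln n\le\omega L$)
>
> 1. Order the population at random and search for the first $m=\lceil s\omega^4\rceil$ infected individuals. Form their shortlist $F$ with $A=[n]$.
> 2. Run the members-first algorithm on $F$, with $B=1$, $K=\lceil NR^2\rceil$ and $\ell=\lfloor\mu\rfloor$.
> 3. Find the infected individuals outside $F$ by searches.

> **Network Algorithm, Small Outbreaks** ($\ln n>\omega L$)
>
> 1. Greedily color $G$ with at most $(d+1)^4$ colors so that distinct vertices within distance four have different colors. Give each vertex an independent uniform label in $[\lceil N^7\rceil]$. A *class* consists of all vertices with a given color and label. The balls of radius two around the members of a class are disjoint. Write them as the rows of an array with $(d+1)^2$ columns.
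> 2. Search for a class with an infected member outside all arrays selected so far, and select its array. Repeat until none remains.
> 3. In each selected array, order the columns at random and search for the first $m=\lceil\omega^4\rceil$ infected columns. If fewer exist, call the array *light* and finish it with one search over its rows.
> 4. In each other selected array, replace the row centered at $u$ by the shortlist of its entries in those $m$ columns, using $A=\Gamma[u]$. Do this for every row. Run the members-first algorithm with $B=n$, $K=\lceil dR^2\rceil$ and $\ell=\lfloor r\rfloor$. Finally, search the rest of the true row's ball.

If a step cannot be carried out, the algorithm stops and we count an error.

## V. Bounds for Regular Networks

### A. Information-Theoretic Lower Bound

**Theorem 2 (Network Lower Bound).** *Under (A), every adaptive algorithm with $P_e\to0$ satisfies*
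$$
\mathbb E[T]\ge(1-o(1))\,\Psi(H_n,V_n).
$$

*Proof.* We may assume $\mathbb E[T]<\infty$. Apply (3) with $M=\mu$ to the prior $P(\cdot\mid S)$, and average over $S$. For $i\in X\setminus S$,
$$
\frac{P(X\setminus\{i\}\mid S)}{P(X\mid S)}=\frac{1-\lambda_i}{\lambda_i}.
$$
Each individual satisfying (4) thus contributes at least $L-2\sqrt L$ to the sum in (3), and all other terms are nonnegative. Lemma 1 gives
$$
\mathbb E[T_+]\,D\ge(1-o(1))V_n. \tag{5}
$$

For the other constraint, write $P(X)=P(S)P(X\mid S)/P(S\mid X)$. Since $S\subseteq X$, we have $\mathbb E[2^{-|X|}/P(S\mid X)]\le1$. By Markov's inequality, $\ln(1/P(S\mid X))=O(\mu)$ whp. Hence, whp,
$$
\ln\frac1{P(X)}\ \ge\ |S|\ln\frac ns+\sum_{i\in X\setminus S}\ln\frac1{\lambda_i}-O(\mu)\ \ge\ H_n-o(\Lambda). \tag{6}
$$
The last step uses Lemma 1 and $s\ln s\le sL=o(\Lambda)$.

Now (2) gives $\mathbb E[T]I(a)\ge H_n-o(\Lambda)$, while (5) gives $\mathbb E[T]aD\ge V_n-o(\Lambda)$ for the same $a$. Since $\Psi$ is Lipschitz, $\mathbb E[T]\ge\Psi(H_n,V_n)-o(\Lambda)$. ∎

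### B. Algorithm Analysis

The network algorithm matches this bound. The proof is in Appendix E.

**Theorem 3 (Network Upper Bound).** *Under (A) and (B), for every fixed $\eta>0$ there is a polynomial-time adaptive algorithm with $P_e\to0$ that uses at most $(1+\eta)\Psi(H_n,V_n)$ tests. Thus $\Psi(H_n,V_n)$ is the threshold.*

### C. Discussion

**Corollary 1.** *Assume (A) and (B).*

*(a) The ratio of $\mu\ln n$ to the threshold is $\Theta(\min\{r,\ln n/\ln N\})$. It is bounded if $N=n^{\Omega(1)}$.*

*(b) The threshold is asymptotic to $H(X)/C$ if and only if $\limsup V_n/H_n\le D/(2C)$.*

*Proof.* Part (a) follows from $\Psi(H_n,V_n)=\Theta(\Lambda)$. For (b), by (1) and continuity it suffices to show that $H(X)=H_n+o(\Lambda)$. The lower estimate follows from (6). If $N=n$, use $H(X)\le n\mathsf h(\mathbb E|X|/n)$. If $N=sd$, describing the seeds and their transmissions gives $H(X)\le n\mathsf h(p)+sd\,\mathsf h(q)+sn\,\mathsf h(q')$. By $\mathsf h(x)\le x\ln(e/x)$ and (B), each bound is at most $H_n+o(\Lambda)$ in its case. ∎

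The table compares the bounds for disjoint $k$-cliques under (A), with $q'=0$ and $sk\le n$.

| Setting | Number of tests |
|---|---|
| Noisy binary splitting | $O(\mu\ln n)$ |
| Noiseless community-aware algorithm [1] | $O(s\ln n+\mu\ln k)$ |
| Noisy threshold | $\Psi(H_n,V_n)=\Theta(s\ln n+\mu\ln(sk))$ |

The noisy bound in [1] contains an extra term $\mu\log(1/\delta)$, where $\delta=o(1/\mu)$. Theorem 2 shows that a term of order $\mu\log\mu$ is unavoidable. With $\delta=\mu^{-2}$, their bound has the optimal order throughout the regime of the table, so only its constant can be improved.

## VI. Bounds for the Stochastic Block Infection Model

We now let $G$ be a union of $k$-cliques and examine the regime where locating a cluster and confirming its members have comparable costs:
$$
q\in(0,1)\text{ is fixed},\qquad rL\sim\beta\ln n\ \text{ for a fixed }\beta>0. \tag{C}
$$
One example is $k\sim\sqrt{\ln n}$ and $\ln s\sim(\beta/q)\sqrt{\ln n}$. Under (A) and (C), we have $L=o(\ln n)$, $H_n\sim s\ln n$ and $V_n\sim\beta s\ln n$. For $q'=0$, the threshold is therefore $\Psi(1,\beta)\,s\ln n$.

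### A. Community-First Algorithms

Call an algorithm *community-first* if it begins with a phase that tests only unions of whole communities and identifies the infected communities whp. Its later tests are unrestricted. The noisy community-aware algorithm of [1] has this form.

**Theorem 4 (Community-First Lower Bound).** *Assume (A), (C) and $q'=0$. Every community-first algorithm with $P_e\to0$ has*
$$
\mathbb E[T]\ge(1-o(1))\Big(\frac1C+\frac\beta D\Big)s\ln n .
$$
*The coefficient exceeds $\Psi(1,\beta)$ for every $\beta>0$. At $\beta=D/(2C)$, the ratio is $3/2$.*

*Proof.* Communities are infected independently with probability at most $kp=n^{-1+o(1)}$, and whp $(1+o(1))s$ of them are infected. Apply (2) with communities in place of individuals. The first phase needs at least $(1-o(1))s\ln n/C$ tests in expectation.

By the last sentence of Theorem 1, inequality (5) holds when we count only pools that meet $X$ in a single non-seed. No first-phase pool is of this kind, because it would also contain the seed that infected that person. The later tests therefore number at least $(1-o(1))V_n/D$ in expectation.

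Finally, subadditivity gives $\Psi(1,\beta)\le\frac1C+\max\{0,\frac\beta D-\frac1{2C}\}$, and (1) gives $\Psi(1,\frac D{2C})=\frac1C$. ∎

### B. Transmission Between Communities

Suppose that $nq'\to\kappa>0$. There are then about $\kappa s$ additional scattered infections, each carrying about $\ln n$ nats. One might expect them to add $\kappa s\ln n/C$ tests. They can add less.

Put $J_*=C-\frac23I(\frac14)$. We claim that
$$
C/3<J_*<C/2. \tag{7}
$$
Let $\varphi(x)=\ln2-\mathsf h(\frac{1-x}2)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$, and take $x=1-2\rho$. Then $C=\varphi(x)$ and $I(\frac14)=\varphi(x)-\varphi(x/2)$. Since $0<\varphi(x/2)<\varphi(x)/4$, (7) follows. In particular, the range of $\beta$ below is nonempty for every $\rho$.

**Theorem 5 (Joint Testing Bound).** *Assume (A) and (C), with*
$$
\frac D{2C}<\beta\le\frac D{4J_*},\qquad nq'\to\kappa\in[2,\infty).
$$
*Then the threshold is $\frac{1+\kappa}{C}\,s\ln n$, and $\frac{1+\kappa}C<\Psi(1,\beta)+\frac\kappa C$.*

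The proof is in Appendix F. Tested alone, the clusters in this regime favor pools that are positive more than half the time, and such pools waste channel capacity. Sharing the pools with scattered infections supplies the same confirmation while keeping the outcomes balanced. The range is narrow, about $2.35<\beta\le2.43$ for $\rho=0.11$, but the saving is in the leading constant.

## VII. Conclusion

Under (A) and (B), we determined the threshold for noisy adaptive group testing on every regular network. Knowing the network reduces the cost of locating infections, but the tester still needs about $(\ln N)/D$ positive tests per infected person. In outbreaks of polynomial size, this leaves only a constant-factor gain.

We have not determined the leading constant for bounded $r$, for strongly irregular networks, or for general $q'$. These settings contain clusters of different kinds, and Theorem 5 shows that their separate costs cannot in general be added.

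## Appendix

### A. Proof of Theorem 1

For probability measures $\nu,\nu'$, an event $\mathcal A$ and $z\ge0$, the Donsker–Varadhan inequality applied to $\ln(1+z)\mathbf 1_{\mathcal A}$ gives
$$
\mathrm{KL}(\nu\|\nu')\ge\nu(\mathcal A)\ln(1+z)-z\,\nu'(\mathcal A). \tag{8}
$$
Let $\nu_x$ be the law of the transcript, including the algorithm's randomness, when $X=x$. Put $\bar\nu=\sum_xP(x)\nu_x$.

Let $a_\tau$ be the probability that pool $\tau$ meets $X$, given the randomness and the earlier outcomes. By the chain rule and the concavity of $I$, the mutual information between $X$ and the transcript satisfies
$$
\sum_xP(x)\,\mathrm{KL}(\nu_x\|\bar\nu)=\mathbb E\sum_{\tau\le T}I(a_\tau)\le\mathbb E[T]\,I(a).
$$
Apply (8) to each divergence with $\mathcal A=\{\hat X=x\}$ and $z=1/P(x)$. The subtracted terms total at most $\sum_x\bar\nu(\hat X=x)\le1$. This proves (2).

Next, take $i\in x$ with $P(x)>0$ and $P(x\setminus\{i\})>0$. The outcome laws under $x$ and $x\setminus\{i\}$ differ only for pools that meet $x$ exactly in $\{i\}$. If $T_i$ counts these pools, the chain rule gives
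$$
\mathrm{KL}(\nu_x\|\nu_{x\setminus\{i\}})=D\,\mathbb E[T_i\mid X=x].
$$
Apply (8) with $\mathcal A=\{\hat X=x\}$ and $z=MP(x\setminus\{i\})/P(x)$. Multiply by $P(x)$ and sum over all such pairs $(x,i)$. The subtracted terms total
$$
M\sum_{x,i}P(x\setminus\{i\})\,\nu_{x\setminus\{i\}}(\hat X=x)\le MP_e,
$$
because the events $\{X=x\setminus\{i\},\hat X=x\}$ are disjoint error events. Each test is counted by at most one $T_i$, and terms with $P(x\setminus\{i\})=0$ vanish in (3). This proves (3) and its refinement. ∎

### B. Proof of Lemma 1

The claim about $|S|$ follows from Chebyshev's inequality. The number of successful transmissions along edges has mean $(1-o(1))\mu$ and variance at most $s(r^2+r)=o(\mu^2)$, so it is $(1+o(1))\mu$ whp. Since $|S|+|X^{\rm far}|=o(\mu)$ whp, we get $|X|\le(1+o(1))\mu$.

Condition on a transmission from a given $v$ to a given neighbor $i$. The probability that $i$ is a seed or receives another edge transmission is at most $p+pr=o(1)$. If $i$ is not a seed, put $y_i=-\ln(1-\lambda_i)$. Its conditional mean is at most
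$$
(1+dp)\ln\frac1{1-q}+s\ln\frac1{1-q'}=O(q+pr)=O(\mu/N).
$$
By Markov's inequality, $y_i\le\sqrt L\,\mu/N$ except with probability $O(L^{-1/2})$. In that case
$$
\frac{\lambda_i}{1-\lambda_i}=e^{y_i}-1\le y_ie^{y_i}\le\frac\mu Ne^{2\sqrt L}.
$$
Hence, whp, all but $o(\mu)$ edge transmissions reach distinct non-seeds satisfying (4). This also gives the lower bound on $|X|$. ∎

### C. Proof of Lemma 3

**Part (a).** Fix a healthy cell $c$ of the true row. Multiply the ratios $P_1(Y_\tau)/P_0(Y_\tau)$ over the coded tests that include $c$, are unmasked, and have $U_\tau=0$. Whether a test qualifies is determined before its noise is drawn, and a qualifying outcome has law $P_0$. The product therefore has mean one. It reaches $e^{(1+\eta)L}$ with probability at most $N^{-1-\eta}$.

If Step 5 wrongly accepts $c$, its whole bin is healthy. Every coded test including $c$ then has $U_\tau=0$, so the sum in Step 5 is the logarithm of this product. A union bound over the $K$ cells proves (a).

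**Part (b).** Step 1 uses $O(\ell L^{3/4})$ tests. There is at most one search over rows, costing $O(\ln B+L)$. There are $O(\ell+\ell')$ other searches, each costing $O(L)$.

**Part (c).** We use two facts about scores. If an object's bits are independent of the outcomes, then $\mathbb E[e^{\rm score}]=1$, so
$$
\mathbb P(\text{score}\ge z)\le e^{-z}. \tag{9}
$$
If its bits equal $U_\tau$, the terms of its score are i.i.d. and bounded, with mean $J$.

Call a bin *good* if it has exactly one infected column and at most $2K/\ell$ columns. By Markov's inequality, a given infected column lies in a good bin with probability $1-O(L^{-1/4})$. Each majority vote errs with probability $e^{-\Omega(\sqrt L)}$, so the expected number of wrong votes is $o(\ell)$. As $\ell'=(1+o(1))\ell$, whp all but $o(\ell)$ kept bins are good.

In a kept good bin, the infected column scores at least $z=t_1J/(1+\eta/2)$ with probability $1-o(1)$. By (9), the probability that a healthy column reaches $z$ is at most $(2K/\ell)e^{-z}=o(1)$. Thus, whp, all but $o(\ell)$ kept bins are good and have an infected candidate.

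For large $n$, the definitions give
$$
t_2\ge\frac{(1+\eta)\ln B}{\ell J}+\frac{\eta L}D .
$$
In Step 3, tests on infected candidates contribute i.i.d. terms of mean $J$ to the score of the true row. The remaining $o(\ell t_2)$ terms are bounded. The true row therefore scores at least $z'=\ell t_2J/(1+\eta/2)$ whp. The bits of every other row are independent of the outcomes, and $Be^{-z'}=o(1)$. By (9), the guessed row is correct whp.

When the row is correct, $\hat U_\tau=U_\tau$ on all tests of a good bin with an infected candidate. Also, the $U_\tau$ are i.i.d. Bernoulli$(a)$ in Step 2 for good bins, and in Step 3 for infected candidates. This proves both claims about fractions.

Finally, consider the infected cell of a kept good bin. Each Step 2 test of the bin contributes a bounded term of mean $a(1-b)D$ to the cell's Step 5 sum. So does each Step 3 test of the bin, provided its column became the candidate, which has probability $1-o(1)$. Apply Chebyshev's inequality to the two parts. With probability $1-o(1)$, the sum is at least
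$$
(1-o(1))\,t_0\,a(1-b)D>(1+\eta)L .
$$
The expected number of infected non-candidates and unaccepted candidates is therefore $o(\ell)$. The search over rows occurs with probability $o(1)$. The uncoded tests thus number $o(\ln B+\ell L)$ in expectation. ∎

Since (c) holds for every sequence of grids, it holds uniformly over grids with $|\ell'/\ell-1|\le\xi_n$, for any given $\xi_n\to0$.

### D. Proof of Lemma 4

Give each $v\in A$ weight $1/|A|$. Call $i$ *covered* if the total weight of $A\cap\Gamma[i]$ is at least one. Process the sequence in order. Whenever the current individual $i$ is uncovered, multiply the weights in $A\cap\Gamma[i]$ by $R$. Let $F$ consist of the sequence and all individuals covered at the end.

Each update adds less than $R$ to the total weight, which therefore stays at most $1+mR$. Each weight counts toward at most $d+1$ individuals. This gives the bound on $|F|$.

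A weight is multiplied only while it is below one, hence at most $\lceil\ln|A|/\ln R\rceil$ times. So at most $|A'|\lceil\ln|A|/\ln R\rceil$ updates are caused by members of $\Gamma[A']$.

Let $f_j$ count the members of $W\cap\Gamma[A']$ that are neither sampled nor covered after $j$ steps. This sequence is nonincreasing. Step $j+1$ causes an update of the above kind with conditional probability at least $f_j/|W|$. Summing over the steps gives
$$
\frac{m\,\mathbb E[f_m]}{|W|}\le|A'|\left\lceil\frac{\ln|A|}{\ln R}\right\rceil . \qquad ∎
$$

### E. Proof of Theorem 3

Take $b=0$ and choose $a$ such that
$$
\max\left\{\frac{H_n}{I(a)},\frac{V_n}{aD}\right\}\le(1+\eta)\Psi(H_n,V_n).
$$
By homogeneity and compactness, $a$ can be taken from a finite subset of $(0,1)$ depending only on $\eta$ and $\rho$. We may therefore treat it as fixed. We show that whp the output is correct and the number of tests is at most
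$$
(1+3\eta)(1+\eta)\Psi(H_n,V_n)+o(\Lambda). \tag{10}
$$
Stopping at a slightly larger budget and rescaling $\eta$ then proves the theorem. Every step runs in polynomial time.

**Large outbreaks.** Condition on an outbreak satisfying Lemma 1 and $|X^{\rm far}|\ln n=o(\Lambda)$. Since $\omega^5=o(r)$, the sample exists and costs $O(s\omega^4\ln n)=o(\mu L)$ tests. Also,
$$
|F|\le\min\{n,\,O(sd\,\omega^4R)\}\le K.
$$
Lemma 4, with $W=X$ and $A'=S$, gives
$$
\mathbb E|X\setminus F|\le O(\mu/\omega^2)+|X^{\rm far}|.
$$
As $\ln n\le\omega L$, Step 3 costs $o(\Lambda)$ whp, and $F$ contains $(1+o(1))\mu$ infected individuals whp.

Lemma 3 now applies. The error probability is at most $KN^{-1-\eta}=o(1)$, and the uncoded tests number $o(\Lambda)$ whp. Since $\ell\ln(K/\ell)\le H_n+o(\Lambda)$ and $\ell L\le V_n$, the coded tests satisfy (10).

**Small outbreaks.** Here $N=sd$, and $n$ exceeds every fixed power of $N$.

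*The clusters are separated.* Given $|S|\le2s$, vertices belong to $X^{\rm far}$ independently conditional on $S$, each with probability $O(\mu/n)$. Treat seeds and members of $X^{\rm far}$ as *sources*, counting twice a vertex that is both. A union bound shows that two sources lie within distance four with probability at most $N^{O(1)}/n+o(1)=o(1)$.

Hence, whp, $X$ splits into the *seed clusters* $X\cap\Gamma[v]$, $v\in S$, and the singleton clusters in $X^{\rm far}$. The ball of radius two around any infected individual meets $X$ in exactly that individual's cluster.

*Each selected array is a grid.* Only $O(N^3)$ vertices lie within distance two of $X$, and whp their labels are distinct. If a class contains an infected vertex $u$, the balls around its other members therefore miss $X$. Its array is a grid whose infected set is the cluster of $u$. Step 2 selects exactly one array per cluster.

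*Most grids have the expected size.* The shortlists have size $O(d\omega^4R)\le K$. A seed $v$ infects $\mathrm{Binom}(\deg v,q)$ neighbors, so whp all but $o(s)$ seed clusters have size $(1+o(1))r>m$.

In the true row, the seed belongs to $A=\Gamma[u]$ and the sample is uniform in the cluster. By Lemma 4, the shortlist misses an expected fraction at most $\lceil\omega\rceil/m=o(1)$ of the cluster. Thus, whp, all but $o(s)$ seed clusters give grids with $(1+o(1))\ell$ infected cells. Call these grids *balanced*. Together they contain all but $o(\mu)$ members of $X$.

*Counting the tests.* The following bounds hold whp.

- Step 2 and the column searches of Step 3 cost $O((s\omega^4+|X^{\rm far}|)L)=o(\Lambda)$.
- Finishing the light arrays costs $O((o(s)+|X^{\rm far}|)\ln n)=o(\Lambda)$. This is the only use of (B) for small outbreaks.
- The unbalanced grids and the final searches within balls cost $o(s)(\ln n+rL)+o(\mu)L=o(\Lambda)$, by Lemma 3(b).
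- The uncoded tests in balanced grids number $o(\Lambda)$, by Lemma 3(c) and Markov's inequality.
- The coded tests number $(1+o(1))s\ell t_0$.

Since $s(\ln n+\ell\ln(K/\ell))=H_n+o(\Lambda)$ and $s\ell L\le V_n$, the total satisfies (10). The members-first algorithm runs at most $2s$ times, so its total error probability is at most $2sKN^{-1-\eta}=N^{-\eta+o(1)}$. ∎

### F. Proof of Theorem 5

The strict inequality follows from (1), since $\beta>D/(2C)$.

Condition (C) puts us in the small-outbreak case, so the clusters are separated as in Appendix E. Given a typical $S$, each of the $(1-o(1))n$ vertices outside $\Gamma[S]$ is infected independently with probability $(\kappa+o(1))s/n$. Hence $|X^{\rm far}|=(\kappa+o(1))s$ whp.

**Lower bound.** Each $i\in X^{\rm far}$ has $\ln(1/\lambda_i)=(1-o(1))\ln n$. The first inequality in (6) gives $\ln(1/P(X))\ge(1+\kappa-o(1))s\ln n$ whp. Apply (2) and $I(a)\le C$.

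**Upper bound.** Use the small-outbreak algorithm with $a=\frac13$ and $b=\frac14$. The OR of independent Bernoulli$(a)$ and Bernoulli$(b)$ bits is uniform, so the chain rule gives $C=J+(1-a)I(b)$. Thus $J=J_*$. Also $a(1-b)=\frac14$ and $4\beta/D\le1/J_*$. The number of coded tests is therefore, whp,
$$
T_0=(1+3\eta+o(1))\,\frac{s\ln n}{J_*}.
$$

Postpone the row searches for light arrays with exactly one infected column. There are $(\kappa+o(1))s$ of these, and the class of each contains exactly one infected individual. Choose $M=\lfloor s(C-J_*)/J_*\rfloor$ of these classes. This is possible because $(C-J_*)/J_*<2\le\kappa$ by (7).

Assign each coded test independently to a uniformly random chosen class. Add each member of that class to the pool independently with probability $\frac14$. The inclusion bits of the infected members are independent masks, as Lemma 3 requires. Run Steps 1–3 of the members-first algorithm on all grids, which yields the estimates $\hat U_\tau$.

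For a member $w$ of a chosen class, with inclusion bits $z_\tau(w)$, define
$$
\sigma(w)=\sum_\tau\ln\frac{P_{z_\tau(w)}(Y_\tau)}{P_{1/4}(Y_\tau)},
$$
where the sum runs over tests assigned to that class with $\hat U_\tau=0$. Guess a member maximizing $\sigma$ in each class.

If $w$ is healthy, its bits are independent of the assignments, outcomes and estimates. Thus $\mathbb E[e^{\sigma(w)}]=1$, and whp no healthy individual has $\sigma(w)\ge(1+\eta)\ln n$.

If $w$ is infected, first replace $\hat U_\tau$ by $U_\tau$ in the sum. Given the past and $U_\tau$, the contribution of test $\tau$ has mean $\mathbf 1_{\{U_\tau=0\}}I(\frac14)/M$ and second moment $O(1/M)$. By Lemma 3(c), whp $(\frac23+o(1))T_0$ tests have $U_\tau=0$. Chebyshev's inequality for martingales shows that, with probability $1-o(1)$, the modified sum equals
$$
(1+o(1))\frac{(C-J_*)T_0}{M}=(1+3\eta+o(1))\ln n .
$$
Whp only $o(T_0)$ tests have $\hat U_\tau\ne U_\tau$. Undoing the replacement therefore changes the sum by $o(\ln n)$ in all but $o(M)$ classes. Hence all but $o(M)$ guesses are correct whp.

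For each remaining postponed class, perform $\lceil(1+\eta)\ln n/C\rceil$ separate unmasked tests of density $\frac12$. Guess a member of highest score, computed with $a=\frac12$ and $b=0$. By (9) and the law of large numbers, each guess is correct with probability $1-o(1)$.

Check every guess by a search costing $O(L)$, and repair each wrong guess by a search costing $O(\ln n)$. Whp this takes $o(s\ln n)$ tests. All masks are now known, so Steps 4 and 5 can be completed on every grid. The error probability and all other costs are bounded as in Appendix E.

Whp the total number of tests is at most
$$
(1+3\eta+o(1))\left[\frac1{J_*}+\frac1C\left(\kappa-\frac{C-J_*}{J_*}\right)\right]s\ln n=(1+3\eta+o(1))\,\frac{1+\kappa}C\,s\ln n .
$$
Imposing a slightly larger budget and rescaling $\eta$ completes the proof. ∎
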